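# Edgeworth Cycles and a Square-Root Law for Profits in Price Competition Under the Exponential Weights Dynamic

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the long-run behavior of two firms that set prices by exponential weights with constant step sizes. The market is a Bertrand duopoly in which each firm also has a small mass $\epsilon$ of loyal customers, so that its equilibrium profit is $\epsilon$. When $\epsilon=0$, identical learners converge to the competitive price at the exact rate $t^{-1/2}$. For every small $\epsilon>0$, they instead perform *Edgeworth cycles* forever. Prices fall together from the monopoly level to about $\epsilon$ and then jump back, and each cycle lasts $\Theta(1/\epsilon)$ times as long as the previous one.

We find the price path and the cumulative profit up to constant factors. In every cycle the time-averaged profit reaches $\Theta(\sqrt\epsilon)$. It exceeds any fixed multiple of the equilibrium profit at all but a vanishing logarithmic fraction of horizons. The results hold for every step size and include the uniform initialization. With a continuum of prices, they persist for all time on an open set of unequal step sizes and initializations.

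## 1 Introduction

When competing firms delegate pricing to learning algorithms, a Nash equilibrium is a useful prediction only if the algorithms stay near it. Two questions follow. Do standard learning rules settle down in price competition? If they do not, what do customers pay?

For the exponential weights (EW) rule, Wang, Acharya, Lakshmikanthan, Ziani and Muthukumar [1] give an encouraging first answer. Motivated by Bertrand competition and by a game between two lenders, they prove last-iterate convergence in symmetric $2\times2$ games, often for every step size. Their main open question concerns symmetric games with more actions. In pricing, this is a substantial change, because two prices leave no room for a long chain of undercutting.

With many prices, existing results fall into two groups. In frictionless markets, mean-based learners such as EW approach competitive outcomes [2, 3]. In markets with loyal or uninformed customers, the equilibrium is mixed [4, 5] and is known to be unstable under several learning dynamics [6, 7, 8]. Instability alone does not say where play goes or how far profits move. We answer both questions for EW in the duopoly of Varian [4] and Narasimhan [5].

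**Our contributions:**

- Section 3 proves that EW generates an infinite sequence of the price cycles envisaged by Edgeworth [9], and finds their shape and length. Average profit oscillates between the orders $\epsilon$ and $\sqrt\epsilon$. Its ratio to the equilibrium profit is therefore *unbounded as the friction vanishes*. To our knowledge, this is the first such description of EW in a pricing game without a pure equilibrium.
- Section 4 applies this to the lending game of [1]. With many interest rates, an arbitrarily small share of borrowers who do not shop around turns convergence into recurring rate wars.

Related work is discussed in Section 5. Complete proofs are in the appendices.

## 2 Preliminaries

**The pricing game:** Two firms with zero cost choose prices in $[0,1]$. A unit mass of shoppers buys from the cheaper firm. Each firm also has a mass $\epsilon\in[0,1)$ of loyal customers. A firm that charges $p$ against $q$ earns
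$$u(p,q)=p\,\big(\epsilon+\sigma(p,q)\big),\qquad \sigma(p,q)=\mathbf 1\{p<q\}+\tfrac12\mathbf 1\{p=q\}.$$
The available prices are either the whole interval, which we denote by $\delta=0$, or a grid $\{\delta,2\delta,\dots,1\}$. Densities are taken with respect to the uniform probability measure on the available prices. Throughout, $j$ denotes the rival of firm $i$, and
$$p_*=\epsilon/(1+\epsilon).$$

**Landscape of Nash equilibria:** Suppose $\delta=0$ and $\epsilon>0$. The equilibrium is unique [5]. Each firm prices above $p$ with probability $\epsilon(1/p-1)$ for $p\in[p_*,1]$, and earns $\epsilon$.

On a grid, every equilibrium profit lies in $[\epsilon,\epsilon+4\delta]$. The price $1$ guarantees the lower bound. For the upper bound, let firm 1 use the highest price $\bar p$ in either support, and let firm 2 put mass $a$ there. Undercutting $\bar p$ is unprofitable, so $\bar pa/2\le2\delta$, and firm 1 earns at most $\epsilon+2\delta$. Firm 1 could also undercut the lowest price of firm 2, so firm 2 earns at most $2\delta$ more.

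## 3 Long-run Behavior of Exponential Weights

We use the dynamic of [1], in which each firm updates on its expected payoffs.

> **Algorithm 1 (exponential weights).** Firm $i$ has a step size $\eta_i>0$ and a prior $\pi_i$. In round $t=0,1,\dots$ it plays
> $$x_i^t(dp)\propto e^{\eta_iU_i^t(p)}\pi_i(dp),\qquad U_i^t(p)=\sum_{s<t}\int u(p,q)\,x_j^s(dq).$$

We use $\pi_i$ also for the density of the prior. Let $\Pi_i(t)$ be the expected total profit of firm $i$ in the first $t$ rounds. The firms are *identical* if $\eta_1=\eta_2$ and $\pi_1=\pi_2$.

**Assumption 1.** We have $0<\epsilon\le\epsilon_0$ and $\delta\le\epsilon^3$, and play begins in one of two ways.

- *Cold start.* Fix any $\eta>0$ and any continuous positive density $\pi$ on $[0,1]$. The firms run Algorithm 1 from round $0$, with $|\eta_i-\eta|\le\epsilon_0$ and $\sup|\pi_i-\pi|\le\epsilon_0$.
- *Warm start.* Fix any $\eta_1,\eta_2>0$, any $R\ge1$, and any integer $t^\circ$ that is large enough in terms of these. The prior densities are at least $1/R$. Both firms charge $1$ for $t^\circ$ rounds and follow Algorithm 1 afterwards.

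The constant $\epsilon_0>0$ and all implied constants depend only on the fixed data, namely $(\eta,\pi)$ or $(\eta_1,\eta_2,R,t^\circ)$. We write $f\asymp g$ if $f/g$ lies between two positive constants.

### 3.1 Main result: cycles and the square-root law

| Market | Prices under EW | Average profit under EW | Equilibrium profit |
|---|---|---|---|
| $\epsilon=0$ | decay like $t^{-1/2}$ | tends to $0$ | $0$ |
| small $\epsilon>0$ | cycle between $1$ and about $\epsilon$ | oscillates between $\Theta(\epsilon)$ and $\Theta(\sqrt\epsilon)$ | $\epsilon$ |

*Table 1: Summary of Theorem 1.*

We begin with the frictionless market, where the last iterate converges.

**Theorem 1 (Part I).** *Let $\epsilon=\delta=0$. Let identical firms run Algorithm 1 with any step size and any continuous positive prior density. There is $\ell\in(0,\infty)$ such that*
$$U_i^t(p)=\min\{pt,\ \ell^2/p\}+o(\sqrt t)\qquad\text{uniformly in }p.$$
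*The price in round $t$, multiplied by $\sqrt t$, converges to $\ell$ in probability.*

Next we add loyal customers. Cycle $k$ will begin at a time $T_k$. Call it *covered* if the firms are identical or if $\delta T_k\le1$. With a continuum of prices, every cycle is covered.

**Theorem 1 (Part II).** *Under Assumption 1 there are times $0=T_0<T_1<\cdots$, with $T_1\asymp\epsilon^{-2}$, such that every covered cycle $k\ge1$ has the following properties.*

- *(Length) $T_{k+1}\asymp T_k/\epsilon$.*
- *(Shape) There are a time $T_k^*\in[(1-\sqrt\epsilon)T_{k+1},T_{k+1}]$ and a nonincreasing path $(P_t)_{T_k\le t<T_k^*}$, running from $1$ to at most $2\epsilon$, with*
$$P_t\asymp\Big(1+\frac{t-T_k}{\epsilon T_k}\Big)^{-1/2}.$$
*In each of these rounds, each firm's price lies in $[(1-\sqrt\epsilon)P_t,(1+\sqrt\epsilon)P_t]$ with probability at least $1-t^{-3}$.*

Both firms therefore return to the monopoly price at the start of every cycle. The last part gives the effect on profits.

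**Theorem 1 (Part III).** *In every covered cycle $k\ge1$, for both firms and all $t\in[T_k,T_{k+1}]$,*
$$\Pi_i(t)\asymp\sqrt{\epsilon T_k\,(\epsilon T_k+t-T_k)}.$$
*Moreover:*

- *The maximum of $\Pi_i(t)/t$ over the cycle is $\asymp\sqrt\epsilon$, and the minimum is $\asymp\epsilon$.*
- *Give horizon $t$ the weight $1/t$. For $a\in(\frac12,1)$, the horizons with $\Pi_i(t)/t\ge\epsilon^a$ carry a fraction $2a-1+O(1/\log(1/\epsilon))$ of the cycle's weight.*
- *Each firm's regret $\sup_pU_i^t(p)-\Pi_i(t)$ is at most $O(\epsilon t\log(1/\epsilon))$.*

Thus, at a horizon drawn uniformly on a logarithmic scale, the average profit is $\epsilon^A$ with $A$ asymptotically uniform on $[\frac12,1]$. The regret is much smaller than this typical profit, even though the step size is constant.

**Reconciliation with the $2\times2$ case:** With two prices, undercutting ends after one move. Here it must cross many prices, and it slows down as history accumulates. Also, the oscillating examples in [1] use large step sizes and exactly matched initializations. Our cycles occur at every step size and survive perturbations that break the symmetry.

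### 3.2 Proof sketch of Theorem 1

**The descent.** Suppose both firms price near $P$, and let $M$ be a firm's best cumulative payoff. A price just below $P$ would have won every round of the current cycle. Hence $M\approx Py$, where $y=\epsilon t+(t-T_k)$. The firms share the shoppers, so $M$ grows by about $P/2$ per round. This gives $M\propto\sqrt y$ and $P\propto1/\sqrt y$.

**The reset.** The price $1$ accumulates $\epsilon t$ from loyal customers. It catches up with $M$ when $P\approx\epsilon$. At that time $T$, almost all past play lies at very low prices. The next descent therefore starts nearly afresh, with $y=\epsilon T$. After $T$ more rounds the price is still of order $\sqrt\epsilon$.

**The main difficulty.** The two distributions must stay concentrated and must move together. Payoff accounting alone allows the firms to take turns at high and low prices. We exclude this using the log-odds of one price interval against another. These are nearly monotone over suitably short periods, decreasing during the descent and increasing during the reset.

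## 4 Application to competition between lenders

In the bank game of [1], a loan at rate $z$ to a borrower with score $w$ has expected value $(2+z)w-1$. Qualified borrowers choose the lower rate. Fix a common approval threshold, and let the rate range from its break-even level up to a cap. The profit from serving all qualified shoppers is affine and increasing in $z$, so it can be normalized to $p\in[0,1]$. This is our game with $\epsilon=0$. By Part I, identical lenders approach the break-even rate.

Now give each bank a mass $\epsilon$ of applicants, with the same score distribution, who apply nowhere else. Payoffs change by at most $\epsilon$, and equilibrium profit becomes $\epsilon$. By Parts II and III, rates return to the cap in every cycle, and average profit repeatedly reaches order $\sqrt\epsilon$. At those horizons, equilibrium analysis understates the lenders' margins by a factor of order $\epsilon^{-1/2}$.

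## 5 Related work

We group earlier work under three headings.

**No-regret learning and pricing:** Bertrand games have coarse correlated equilibria with high prices [10, 11]. Such results show that suitably designed no-regret learners can sustain these prices, but do not show that EW does. Mean-based learners approach competitive outcomes in the frictionless settings of [2, 3]. High prices are known to arise when a no-regret learner faces an optimizer [12], and in simulations of Q-learning [13, 14]. Hartline [15] surveys the area. In our result both firms run unmodified EW.

**Instability and price cycles:** Maskin and Tirole [16] obtain Edgeworth cycles as equilibria between forward-looking firms. Closest to our work, Hopkins and Seymour [6] and Lahkar [7] prove that dispersed-price equilibria are unstable under learning. Benaïm, Hofbauer and Hopkins [8] study time averages of cycles around unstable equilibria, with price dispersion as an application. Cason, Friedman and Hopkins [17] observe price cycles in experiments. The idea that learning should cycle in these markets comes from this literature. We add a global analysis of EW with arbitrarily many prices, together with the scaling laws.

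**Convergence and non-convergence of EW:** In contrast to [1], EW moves away from interior equilibria of zero-sum games [18], and can be chaotic in congestion games [19]. Cycles of geometrically growing length with oscillating averages are classical for the replicator dynamic [20]. Kleinberg, Ligett, Piliouras and Tardos [21] construct a three-player game in which replicator cycles beat equilibrium welfare by an unbounded factor. We find an analogous gap for profits in a standard duopoly. Our proofs use the usual log-partition potential [22] and, as in [1], monotonicity of log-ratios.

## 6 Discussion

Our results have three limits. For cold starts, the firms must be close to identical, within a tolerance independent of $\epsilon$. On a fixed grid, non-identical firms are treated only for cycles that begin by time $1/\delta$. Finally, the feedback is the full vector of expected payoffs. Removing these restrictions is open. For $N$ firms, the calculation in Section 3.2 suggests a peak average profit of order $\epsilon^{1-1/N}$, which we have not proved.

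## References

[1] G. Wang, K. Acharya, L. Lakshmikanthan, J. Ziani, V. Muthukumar. Last-iterate convergence for symmetric, general-sum, 2×2 games under the exponential weights dynamic. arXiv:2502.08063; ALT 2026.

[2] X. Deng, X. Hu, T. Lin, W. Zheng. Nash convergence of mean-based learning algorithms in first price auctions. WWW 2022.

[3] M. Bichler, J. Durmann, M. Oberlechner. Online optimization algorithms in repeated price competition: equilibrium learning and algorithmic collusion. Preprint, 2024.

[4] H. Varian. A model of sales. *American Economic Review*, 1980.

[5] C. Narasimhan. Competitive promotional strategies. *Journal of Business*, 1988.

[6] E. Hopkins, R. Seymour. The stability of price dispersion under seller and consumer learning. *International Economic Review*, 2002.

[7] R. Lahkar. The dynamic instability of dispersed price equilibria. *Journal of Economic Theory*, 2011.

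[8] M. Benaïm, J. Hofbauer, E. Hopkins. Learning in games with unstable equilibria. *Journal of Economic Theory*, 2009.

[9] F. Y. Edgeworth. The pure theory of monopoly. In *Papers Relating to Political Economy*, 1925.

[10] U. Nadav, G. Piliouras. No regret learning in oligopolies: Cournot vs. Bertrand. SAGT 2010.

[11] A. Maiti, J. Liu, K. Jamieson, L. Ratliff. Revisiting the Bertrand paradox via equilibrium analysis of no-regret learners. arXiv:2602.21620.

[12] E. Arunachaleswaran, N. Collina, S. Kannan, A. Roth, J. Ziani. Algorithmic collusion without threats. ITCS 2025.

[13] E. Calvano, G. Calzolari, V. Denicolò, S. Pastorello. Artificial intelligence, algorithmic pricing, and collusion. *American Economic Review*, 2020.

[14] T. Klein. Autonomous algorithmic collusion: Q-learning under sequential pricing. *RAND Journal of Economics*, 2021.

[15] J. Hartline. The economics of no-regret learning algorithms. arXiv:2601.22079.

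[16] E. Maskin, J. Tirole. A theory of dynamic oligopoly, II. *Econometrica*, 1988.

[17] T. Cason, D. Friedman, E. Hopkins. An experimental investigation of price dispersion and cycles. *Journal of Political Economy*, 2021.

[18] J. Bailey, G. Piliouras. Multiplicative weights update in zero-sum games. EC 2018.

[19] G. Palaiopanos, I. Panageas, G. Piliouras. Multiplicative weights update with constant step-size in congestion games: convergence, limit cycles and chaos. NeurIPS 2017.

[20] A. Gaunersdorfer, J. Hofbauer. Fictitious play, Shapley polygons, and the replicator equation. *Games and Economic Behavior*, 1995.

[21] R. Kleinberg, K. Ligett, G. Piliouras, É. Tardos. Beyond the Nash equilibrium barrier. ICS 2011.

[22] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

## A Notation and preliminaries for proofs

Define
$$Q_i^t(p)=\int\sigma(p,q)\,x_i^t(dq),\qquad S_i^t=\sum_{s<t}Q_i^s,\qquad \nu_i^t=\sum_{s<t}x_i^s.$$
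The payoff in round $t$ is $v_i^t(p)=p(\epsilon+Q_j^t(p))\in[0,2]$, and $U_i^t(p)=p(\epsilon t+S_j^t(p))$. These functions are defined on all of $[0,1]$, even when prices lie on a grid. The ratio $U_i^t(p)/p$ is nonincreasing in $p$ and is at most $2t$.

For an interval $J$, put
$$M_i^t(J)=\frac1{\eta_i}\log\int_Je^{\eta_iU_i^t}d\pi_i,\qquad M_i^t=M_i^t([0,1]),\qquad G_i^t(p)=M_i^t-U_i^t(p).$$
In a round of Algorithm 1, $M_i^t(J)$ increases by $\eta_i^{-1}\log\mathbb E[e^{\eta_iv_i^t}\mid J]$, where the expectation is under $x_i^t$.

Fix $\alpha\in(0,1)$ with $\alpha\le(1-e^{-\eta_i})/\eta_i$ for all admissible step sizes. For random variables $v\in[0,2]$ and $z\in[0,1]$,
$$\mathbb Ev\le\frac1{\eta_i}\log\mathbb Ee^{\eta_iv}\le\mathbb Ev+C\,\mathbb Ev^2,\qquad\frac1{\eta_i}\log\mathbb Ee^{-\eta_iz}\le-\alpha\,\mathbb Ez.\tag{1}$$
The last bound follows from $e^{-\eta z}\le1-(1-e^{-\eta})z$.

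Under either start, the prior densities are at least some constant $1/R$. Set
$$r_t=t^{1/50}+4\delta t.$$
An interval $[p-2\delta-1/t,\,p]\subseteq[0,1]$ has prior mass at least $1/(Rt)$. On it, $U_i^t\ge U_i^t(p)-4\delta t-2$. So for all $t$ above a constant, and every $J$ containing this interval,
$$M_i^t(J)\ge U_i^t(p)-r_t.\qquad\text{Also,}\qquad\sup U_i^t-r_t\le M_i^t\le\sup U_i^t.\tag{2}$$
For the second statement, prices below $2\delta+1/t$ are handled by $M_i^t\ge0$.

A price is *dormant* for firm $i$ in round $t$ if $G_i^t(p)\ge r_t$. Otherwise it is *awake*. For large $t$, the dormant prices have total probability at most $e^{-\eta_ir_t}\le t^{-3}$. From a constant time onward, their mass summed over all rounds is less than $1$. Their total contribution to the increments of $M_i$ is $O(1)$.

## B Proof of Theorem 1 (Part I)

We drop the index $i$, and write $P_t=M^t/t$ in this section.

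**Step 1: lower bound on $M^t$.** By (1), $M^{t+1}-M^t\ge\frac12\mathbb E\min(p,q)$, where $p,q$ are independent draws from $x^t$. Since $U^t(p)\le pt$, we have $x^t([0,1/t])=O(1/t)$. Hence $M^t\to\infty$.

For fixed $\xi>0$ we have $x^t([0,(1-\xi)P_t])\le e^{-\eta\xi M^t}\to0$. So $M^{t+1}-M^t\ge(1-o(1))M^t/(2t)$, and $M^t\ge t^{1/2-o(1)}$. Every awake price exceeds $(M^t-r_t)/t$. The increments of $\log(M^t/\sqrt t)$ are therefore at least $-O(t^{-1.4})$. It follows that $M^t/\sqrt t$ converges to some $\ell\in(0,\infty]$.

**Step 2: total play at high prices.** Let $\psi(z)=z^{-1}\log((e^z-1)/z)$. This function is increasing, is less than $1$, and is at most $\frac12+\frac z{24}$.

Take $J=[p',p]$ with $p'=(1-\gamma)p$. Conditionally on $J$, the value of $Q^s$ at a draw from $x^s$ is uniform on $[Q^s(p),Q^s(p')]$. Summing the increments of $M^s(J)$ gives
$$M^t(J)\le pS^t(p)+p\,\psi(\eta p)\big(S^t(p')-S^t(p)\big).$$
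The argument for (2) shows that $x^s$ has density $O(s+1)$. So $S^t$ is $O(t^2)$-Lipschitz. Integrating near $p'$ gives $M^t(J)\ge p'S^t(p')-C\log(t/(\gamma p))$ for $t\ge2$. Combining the two bounds,
$$\big(1-\gamma-\psi(\eta p)\big)\big(S^t(p')-S^t(p)\big)\le\gamma S^t(p)+\frac Cp\log\frac t{\gamma p}.\tag{3}$$

First take $\gamma=(1-\psi(\eta))/2$ and iterate from $S^t(1)=0$. This yields $S^t(p)\le Cp^{-C}\log t$. If a price at least $p$ is awake at a large time $t$, then $S^t(p)\ge t^{1/3}$. This can happen only up to a time polynomial in $1/p$. After that time, $S^t(p)$ is within $O(1)$ of a finite limit $S^\infty(p)$.

Now take $p$ small and $\gamma=\sqrt p$. Applying (3) at such a polynomial time gives
$$p'^2S^\infty(p')\le(1+O(p))\,p^2S^\infty(p)+O(p\log(1/p)).$$
Along the sequence $p_{n+1}=p_n(1-\sqrt{p_n})$ we have $p_n\asymp n^{-2}$, so both errors are summable. Hence $S^\infty(p)\le C/p^2$. Thus $U^t(p)\le\min\{pt,C/p\}$, and $\ell<\infty$.

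**Step 3: the limiting profile.** For fixed $\xi>0$,
$$M^{s+1}-M^s\ge\frac12\int_0^1Q^s(p)^2dp\ge\frac{P_s}2\Big(1-o(1)+\xi\,Q^s\big((1+\xi)P_s\big)^2\Big).$$
Both $M^t$ and $\sum_{s<t}P_s/2$ are asymptotic to $\ell\sqrt t$. Therefore $Q^s((1+\xi)P_s)\to0$ in Cesàro mean. Step 1 gives $Q^s((1-\xi)P_s)\to1$.

Consequently $S^t(zP_t)/t\to\min\{1,z^{-2}\}$ for each $z>0$. The convergence is locally uniform by monotonicity, and the bound $U^t(p)\le C/p$ handles large $z$. This proves the formula for $U^t$. It follows that all awake prices equal $(1+o(1))\ell/\sqrt t$. ∎

## C One block of undercutting

Fix a small constant $\rho>0$. Implied constants in this section do not depend on $\rho$.

**Definition.** Consider a time $t$, a price $c$, and numbers $b,m>0$. Put $\gamma=b/m$ and $\bar\tau=3b/(\alpha c)$. The tuple $(t,c,b,m)$ is a *front* if the following hold for both firms.

- **(F0)** $t\ge\rho^{-50}$, $\ \gamma\le\rho$, $\ \epsilon\le\rho$, and $r_t\le\rho b$. Either the firms are identical or $\gamma b\le1$.
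- **(F1)** $|G_i^t(c)|\le\sqrt\rho\,b$ and $|M_i^t-m|\le\sqrt\rho\,m$.
- **(F2)** $c\,\nu_i^t([p,c])\le\rho\,(b+(1-p/c)m)$ for $c/2\le p\le c$.
- **(F3)** $G_i^t(p)\ge3r_t+\epsilon p\bar\tau$ for $p\ge c(1+3\gamma)$, and $G_i^t(p)\ge3r_t+2p\bar\tau$ for $p\le c/2$.

In words, $c$ is nearly optimal for both firms, little play has occurred just below it, and distant prices are far from optimal.

**Lemma 1.** *Let $\rho$ be small enough, let $(t,c,b,m)$ be a front, and put $c'=c(1-\gamma)$. There is a time $t'\in(t,t+\bar\tau]$ such that, for both firms:*

*(a) in rounds $t,\dots,t'-1$, all awake prices lie in $(c',c(1+3\gamma))$;*

*(b) $M_i^{t'}-M_i^t\ge3b/4$;*

*(c) $|G_i^{t'}(c')|=O(\rho b)$;*

*(d) $G_i^{t'}(p)\ge b/2-\epsilon p\bar\tau$ for every $p>c$.*

**Proof.** By (F1), $m\le3ct$. So $\bar\tau\le t$, and $r_s\le2r_t$ up to time $t+\bar\tau$. By induction on rounds, the prices listed in (F3) stay dormant up to that time. Indeed, $M_i$ is nondecreasing, a high price $p$ gains at most $\epsilon p\bar\tau+1$, and a low price $p$ gains at most $2p\bar\tau$.

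*Step 1: lower prices wake up.* For $\xi\in[\rho^{1/8},1]$, put $c_\xi=c(1-\xi\gamma)$. Let $t_\xi\ge t$ be the first time at which a price at most $c_\xi$ is awake for some firm. Take $\tau\le\min\{t_\xi-t,\bar\tau\}$.

During these $\tau$ rounds, $c_\xi$ undercuts every awake price. Together with (F1) and (F2), this gives
$$U_i^{t+\tau}(c_\xi)=M_i^t-\xi b+c\tau+O(\sqrt\rho\,b).\tag{4}$$
On awake prices, $v_i=c-c(1-Q_j)+O(\rho c)$. The two firms' expected shares of the shoppers sum to one. So (1) gives
$$c\tau-O(\rho b)\le\sum_i\big(M_i^{t+\tau}-M_i^t\big)\le(2-\alpha)c\tau+O(\rho b).\tag{5}$$
Combining (2), (4) and the upper bound in (5),
$$c\tau\le2\xi b/\alpha+O(\sqrt\rho\,b).\tag{6}$$
Hence $t_\xi\le t+\bar\tau$, and (4)–(6) hold for $\tau=t_\xi-t$.

*Step 2: both firms arrive.* Suppose $p\in[c/2,c_\xi]$ is awake for firm 1 at time $t_\xi$. Since time $t$, only dormant mass has been placed on $[p,c_\xi]$. By (F2),
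$$U_1^{t_\xi}(c_\xi)-U_1^{t_\xi}(p)\ge\frac{(c_\xi-p)m}{2c}-\rho\Big(2b+\frac{(c_\xi-p)m}c\Big)-1.$$
Together with (2), this shows $|G_1^{t_\xi}(c_\xi)|=O(\rho b)$.

Put $c''=c_\xi(1+C'\rho\gamma)<c$, where $C'$ is a large constant. Then
$$M_1^{t_\xi}+r_{t_\xi}\ge U_1^{t_\xi}(c'')\ge(1+C'\rho\gamma)\,U_1^{t_\xi}(c_\xi)-c\,\nu_2^{t_\xi}([c_\xi,c'']).$$
So $c\,\nu_2^{t_\xi}([c_\xi,c''])\ge C'\rho b/3$. Play before time $t$ and dormant play account for at most $2\rho b+1$ of this quantity. Therefore some price in $[c_\xi,c'']$ was awake for firm 2 in a round $s\in[t,t_\xi)$.

Since $U_2^s(p)/p$ is nonincreasing, $G_2^s(c_\xi)\le O(\rho b)$. From round $s$ to $t_\xi$, this gap grows by at most $O(\gamma c)$ per round, plus $O(1)$ in total from dormant play. Thus $|G_2^{t_\xi}(c_\xi)|=O(\rho b)$ as well.

Now (4) shows that each $M_i$ has risen by $c\tau-\xi b+O(\sqrt\rho\,b)$. The lower bound in (5) then gives
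$$M_i^{t_\xi}-M_i^t\ge\xi b-O(\sqrt\rho\,b).\tag{7}$$
Let $t'$ be the time $t_\xi$ for $\xi=1$. This proves (a), (b) and (c).

*Step 3: neither firm stays behind.* Let $H=(c,c(1+3\gamma)]\cap[0,1]$, $L=[c',c]$, and $\theta_i^s=x_i^s(H)$. We claim that
$$c\sum_{t\le s<t'}\theta_i^s=O(\rho^{1/8}b)\qquad\text{for both firms.}\tag{8}$$
Given (8), each $p>c$ gains at most $\epsilon p\bar\tau+O(\rho^{1/8}b)$. Then (d) follows from (2) and (b).

We may assume that $H$ has positive prior mass. Put $\lambda_i^s=\log(x_i^s(H)/x_i^s(L))$. By (F0), $L$ has length at least $2\delta+1/t$. So (2) and (F1) give $\lambda_i^t\le O(\sqrt\rho\,b)$.

Let $w_i$ be firm $i$'s expected share of the shoppers, given that both prices lie in $H$. Then $w_1+w_2=1$. Write $a=x_j^s((c,1])$. We have $Q_j^s\ge a$ on $L$ and $Q_j^s\le a$ on $H$. Moreover, $\mathbb E[a-Q_j^s\mid H]=\theta_j^s(1-w_i)$. Replacing the factor $p$ by $c$ in $v_i^s$ costs $O(\gamma c)$ on $H\cup L$. Hence (1) gives
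$$\lambda_i^{s+1}-\lambda_i^s\le-\alpha\eta_i\,c\,\theta_j^s(1-w_i)+O(\gamma c).\tag{9}$$
Over the whole block, the errors sum to $O(\gamma b)$.

Sum (9) over both firms, up to the last round of the block in which $\min_i\theta_i^s\ge\sqrt\rho$, if there is one. In that round both log-odds are at least $\log\sqrt\rho\ge-\rho b$. In later rounds $\min_i\theta_i^s<\sqrt\rho$. Therefore
$$c\sum_{t\le s<t'}\min_i\theta_i^s=O(\sqrt\rho\,b).\tag{10}$$
For identical firms, this proves (8).

Otherwise $\gamma b\le1$, so by (9) each $\lambda_i$ can rise by only $O(1)$ within the block. Thus $\theta_i^{s'}=O(\theta_i^s)$ whenever $s\le s'$. By (10), one firm, say firm 1, has $\theta_1^s=O(\rho^{1/4})$ in one of the first $\lceil\rho^{1/4}b/c\rceil$ rounds. Hence $c\sum_s\theta_1^s=O(\rho^{1/4}b)$.

It follows that $U_2\le M_2^t+O(\rho^{1/4}b)$ on $H$ throughout the block. Take $\xi=\rho^{1/8}$. By (7), $H$ is dormant for firm 2 from time $t_\xi$ on. By (6), $c(t_\xi-t)=O(\rho^{1/8}b)$. This proves (8). ∎

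## D The first front

From now on $\rho$ is fixed. Put $\kappa_0=\ell^2$ for a cold start, where $\ell$ is given by Part I for $(\eta,\pi)$. Put $\kappa_0=t^\circ$ for a warm start. For $k\ge1$ we will set $\kappa_k=\epsilon T_k$. Define
$$\beta_k(p)=\kappa_k^{1/3}p^{-1/6}+\sqrt\delta\,\kappa_k\,p^{-5/6}.$$

**Lemma 2.** *If $\epsilon_0$ is small enough in terms of $t^\circ$, there is a front $(t^\circ,c^\circ,\beta_0(c^\circ),(1+\epsilon)c^\circ t^\circ)$ with*
$$(c^\circ)^2t^\circ/\kappa_0\in[\tfrac12,2],\qquad\nu_i^{t^\circ}([0,c^\circ])\le C.$$
*Here $C$ does not depend on $t^\circ$. For a cold start, $t^\circ$ can be chosen arbitrarily large.*

**Proof.** For a warm start, take $c^\circ=1-1/t^\circ$. All past play is at $1$, so $U_i^{t^\circ}(p)=p(1+\epsilon)t^\circ$ for $p<1$. Also $c^\circ(1+3\gamma)>1$. The conditions follow from (2).

For a cold start, first consider the system of Part I. At a large time $t$, take $c=(1-\rho^3)M^t/t$, $m=ct$ and $b=\rho m$. After a constant time, every awake price so far has exceeded $c$. So $\nu^t([0,c])\le C$. By Part I, this tuple is a front.

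Apply Lemma 1 repeatedly, each time passing to $(t',c',b/2,c't')$. Stop when $b/2$ would be at most $\beta_0(c')$, and use $\beta_0(c')$ in its place. The cut moves by a factor $1-O(\rho)$ in total.

Each new tuple is a front. Condition (F0) holds because $\beta_0(c')\asymp t^{1/12}$. The mass below the cut stays bounded by (a), which gives (F2). Together with (c), it also gives (F1) and the second half of (F3). The first half of (F3) follows from (d), because the new ratio $\gamma'$ satisfies $c'(1+3\gamma')>c$.

The final front has $\gamma b=O(t^{-1/3})$, and all its inequalities hold with room to spare. It remains to perturb the system. Up to the fixed time $t^\circ$, the densities of $x_i^t$ converge uniformly, as $\epsilon_0\to0$, to the continuous densities of the system of Part I. This follows by induction on $t$, since convergence of the densities gives uniform convergence of the functions $Q_i^t$. Hence $U_i^t$, $M_i^t$ and the $\nu_i^t$-masses of intervals converge uniformly too. The inequalities therefore persist for small $\epsilon_0$. ∎

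## E One cycle

We argue by induction on covered cycles. Cycle $0$ starts from the front of Lemma 2. For $k\ge1$, the induction hypothesis has three parts. First, $\kappa_k\ge1/(C\epsilon)$. Second, $(T_k,1,\beta_k(1),\kappa_k)$ is a front. Third, for $p\in[p_*,1]$ and $p'\in[p/2,p]$,
$$p\,\nu_i^{T_k}([p',p])\le\epsilon^{1/8}\Big(\beta_k(p)+\Big(1-\frac{p'}p\Big)\frac{\kappa_k}p\Big),\qquad\epsilon\,\nu_i^{T_k}([0,p_*])\le\epsilon^{1/8}\beta_k(p_*).\tag{11}$$
Summing over dyadic intervals gives $\nu_i^{T_k}([p,1])=O(\epsilon^{1/8}\kappa_k/p^2)$.

Write $\kappa=\kappa_k$. The remaining constants are chosen in the order $C_1$, $t^\circ$, $K$, $\epsilon_0$. The notation $o(\cdot)$ refers to $\epsilon_0\to0$ and is uniform in $k$.

### E.1 The descent

Let $(t_0,c_0,b_0,m_0)$ be the initial front of the cycle. Define $t_{n+1}$ and $c_{n+1}=c_n(1-\gamma_n)$ by Lemma 1, where
$$y_n=\epsilon t_n+t_n-T_k,\qquad m_n=c_ny_n,\qquad b_n=\beta_k(c_n),\qquad\gamma_n=b_n/m_n.$$
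Stop at the first $n$ with $c_n\le p_*(1+30\gamma_n/\alpha)$. All the cuts, including the last, exceed $p_*$.

We show by induction on $n$ that every tuple before the stop is a front, and that
$$1/C_1\le c_n^2y_n/\kappa\le C_1.\tag{12}$$
One block changes $c_n^2y_n$ by a factor $1+O(\rho)$. At a new index we may therefore use (12) with $2C_1$ in place of $C_1$. We omit the index $n$ when it is clear.

**Conditions (F0)–(F2).** The definition of $\beta_k$ gives
$$\gamma\le2C_1\big(\kappa^{-2/3}c^{5/6}+\sqrt\delta\big),\qquad\gamma b\le4C_1\big(\kappa^{-1/3}c^{2/3}+\delta\kappa c^{-2/3}\big).\tag{13}$$
The terms without $\delta$ are small when $t^\circ$ is large and $\epsilon$ is small. For non-identical firms in a covered cycle,  $\delta\kappa\le\epsilon$. So the last term is $O(\epsilon^{1/3})$.

We have $t=O(\kappa/\epsilon+\kappa/c^2)$, and hence $\delta t=O(\epsilon^{1/3}b)$. For $k\ge1$ we have $t=O(\kappa^3)$, so $t^{1/50}=o(b)$. For $k=0$ we have $b\ge t^{1/12}/C$. This proves (F0).

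By Lemma 1(a), the earlier blocks of this descent placed only dormant mass on $[0,c]$. Thus (F2) follows from (11), or from Lemma 2 when $k=0$. The same facts, together with Lemma 1(c), give (F1) and
$$M_i^{t_n}=c_ny_n\big(1+O(\gamma_n+C_1\epsilon^{1/8})\big).\tag{14}$$

**The square-root law.** Let $N_n=M_1^{t_n}+M_2^{t_n}$ and $\tau_n=t_{n+1}-t_n$. By (1) and Lemma 1(a),
$$N_{n+1}-N_n=c_n\tau_n\big(1+O(\gamma_n+c_n)\big).$$
Here we used $\epsilon=O(c_n)$ and $t_n^{-3}=O(c_n^2)$. Also $y_{n+1}-y_n=(1+\epsilon)\tau_n$ and $\tau_n/y_n\le3\gamma_n/\alpha$. With (14), this gives
$$\Big|\log\frac{N_{n+1}^2}{y_{n+1}}-\log\frac{N_n^2}{y_n}\Big|\le C\gamma_n\big(c_n+\gamma_n+C_1\epsilon^{1/8}\big).$$
The constant $C$ is independent of $C_1$ and $t^\circ$.

We have $\sum\gamma_nc_n\le1$, $\ \sum\gamma_n=O(\log(1/\epsilon))$, and $\sum\gamma_nc_n^{5/6}=O(c_0^{5/6})$. By (13), taking $t^\circ$ large and $\epsilon$ small makes $\sum\gamma_n(\gamma_n+C_1\epsilon^{1/8})\le1$. The total variation of $\log(N_n^2/y_n)$ is thus bounded independently of $C_1$. By (14), this proves (12) when $C_1$ is large enough.

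**The mass left behind.** Block $n$ lasts $O(\gamma_n\kappa/c_n^2)$ rounds. Apart from dormant play, its mass lies in $(c_{n+1},c_n(1+3\gamma_n))$. Let $p/2\le p'\le p$, and sum over the blocks whose windows meet $[p',p]$. This gives
$$p\cdot\big(\text{awake mass placed on }[p',p]\text{ by the descent}\big)=O\Big(\beta_k(p)+\Big(1-\frac{p'}p\Big)\frac\kappa p\Big).\tag{15}$$
Including all earlier play, we obtain $\nu_i^t([p,1])=O(\kappa/p^2)$ for $p\ge p_*$.

**Condition (F3) for high prices.** Let $n\ge1$. Lemma 1(d) gives
$$G_i^t(p)\ge b/4\qquad\text{for }c(1+3\gamma)\le p\le Kc.\tag{16}$$
For $p\ge Kc$ and $K$ large,
$$U_i^t(p)\le p\epsilon t+O(\kappa/p)\le p\epsilon t+M_i^t/4.$$
By (2) we always have $\epsilon t\le M_i^t+r_t$. If $2p_*<c\le1/K$, then moreover $\epsilon t\le\kappa+\epsilon y\le(C_1c+\epsilon/c)m\le0.6M_i^t$. Therefore
$$G_i^t(p)\ge M_i^t/10\qquad\text{for }p\ge Kc,\text{ unless both }c\le2p_*\text{ and }p>\tfrac12.\tag{17}$$

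In the remaining case, $\epsilon t\ge m/2$, $\ \kappa=O(\epsilon m)$ and $\beta_k(1)=o(b)$. From (11) and (15),
$$\nu_i^t([p,1])\le O(\kappa)(1-p)+o(b)\qquad(p\ge\tfrac12).\tag{18}$$
So $U_i^t(p)\le\epsilon t+o(b)$. On the other hand, (F1) and (11), or Lemma 2 when $k=0$, give
$$M_i^t-\epsilon t\ge\Big(\frac c{p_*}-1\Big)\epsilon t-c\,\nu_j^t([0,c])-b\ge\Big(\frac c{p_*}-1\Big)\frac m3-2b.$$
Before the stop, the right side is at least $8b/\alpha$. Since $\epsilon\bar\tau\le6b/\alpha$, the first half of (F3) follows. The estimates (16)–(18) also hold at the stop.

**Condition (F3) for low prices.** For $p\le c/2$,
$$U_i^t(p)\le U_i^t(c)/2+p\,\nu_j^t([p,c]).$$
If $k=0$, this gives $G_i^t(p)\ge m/3$, which suffices. If $k\ge1$ and $p\ge\alpha c/72$, the same bound follows from (11).

Finally, let $k\ge1$ and $p\le\alpha c/72$. Since $T_k$, the value $M_i$ has risen by at least $\frac34\sum_{l<n}b_l$. The gain of $p$ since $T_k$, plus the allowance $2p\bar\tau$, is at most
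$$\frac{6p}{\alpha c}\sum_{l\le n}b_l\le\frac14\sum_{l<n}b_l.$$
Together with (2) at time $T_k$, this proves (F3).

The induction on $n$ is complete. Within a cycle $\gamma_n$ is bounded below, so the descent stops after finitely many blocks.

### E.2 The reset

Let $t_*=T_k^*$ be the time of the stop, and let $c,b,m,\gamma$ be the values there. Then
$$c=p_*(1+O(\gamma)),\qquad m\asymp\epsilon t_*\asymp\kappa/\epsilon,\qquad M_i^{t_*}\le\epsilon t_*+O(b),\qquad r_{t_*}=o(b).$$
By (13), $\gamma=O(\epsilon^{5/6})$. For non-identical firms, also $\gamma b=O(\epsilon^{1/3})$. Put
$$\Lambda=b\log^2(1/\epsilon),\qquad H=\Big[1-\frac{4\Lambda}{\epsilon t_*},\,1\Big],\qquad L=[0,c(1+3\gamma)].$$
Let $\theta_i^t=x_i^t(H)$ and $\Theta_i^t=\sum_{t_*\le s<t}\theta_i^s$. Let $T$ be the first time at which $\max_i\Theta_i^t\ge\Lambda$ or $t\ge t_*+K'b/\epsilon$, where $K'$ is a large constant. All statements below concern $t\in[t_*,T]$.

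**Step 1: only $H$ and $L$ contain awake prices.** We use induction on rounds. A price $p\notin L$ gains at most $p(\Lambda+O(b))$. So (16) and (17) handle $p\le\frac12$. For $\frac12\le p<\min H$, (18) gives $U_i^t(p)\le\epsilon t-2\Lambda$, whereas $M_i^t\ge\epsilon t-r_t$.

**Step 2: the odds of $H$ hardly decrease.** Define
$$D_i^t=M_i^t(H)-\epsilon t,\qquad E_i^t=\epsilon t-M_i^t(L),\qquad\lambda_i^t=\log\frac{x_i^t(H)}{x_i^t(L)}=\eta_i(D_i^t+E_i^t).$$
By (2), $D_i^t\ge-o(b)$. Prices in $L$ earn at most $\epsilon(1+O(\gamma))$ per round, so $E_i^t\ge-O(b)$.

Let $w_i$ again be the expected share of firm $i$, given that both prices lie in $H$. By (1),
$$\tfrac12\theta_j^tw_i-O(\epsilon\Lambda/m)\le D_i^{t+1}-D_i^t\le\theta_j^t,\qquad E_i^{t+1}-E_i^t\ge-O(\epsilon\gamma).\tag{19}$$
Up to time $T$, the errors sum to $O(\gamma b\log^2(1/\epsilon))$. This is always $o(b)$, and it is $o(1)$ for non-identical firms.

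The last inequality in (1), applied conditionally on $L$, shows that $E_1+E_2$ rises in each round by at least
$$\alpha c\min_ix_i^t(L)-O(\epsilon\gamma).$$
The total mass placed outside $L$ is $O(\Lambda)=o(b/\epsilon)$. Suppose that $K'b/(2\epsilon)$ rounds pass before time $T$. For $K'$ large, one firm then has $E_i\ge2b$. From then on it has $\lambda_i\ge\eta_ib$, and hence $\theta_i\ge\frac12$. Within $2\Lambda+1$ further rounds, its $\Theta_i$ reaches $\Lambda$. Thus in every case
$$\Lambda\le\max_i\Theta_i^T\le\Lambda+1.$$

**Step 3: the firms make equal progress.** Assign to $p\in H$ the *depth* $z=(1-p)\epsilon t_*\in[0,4\Lambda]$. By (18), uniformly on $H$,
$$U_i^t(p)=\epsilon t-z+\big(S_j^t(p)-S_j^{t_*}(p)\big)+o(b).\tag{20}$$
Put $F_i^t=\Theta_j^t-D_i^t$. This quantity starts at $o(b)$, and it is nondecreasing by (19). It is at most $\Lambda+o(b)$.

If $p\in H$ is awake for firm $i$ in a round $s\le t$, then (20) gives
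$$z\le F_i^s+o(b)\le F_i^t+o(b).$$
So a price of depth $F_i^t+o(b)$ undercuts all but $O(1)$ of the mass $\Theta_i^t$. Apply (20) and (2) to firm $j$ at this price. We get $D_j^t\ge\Theta_i^t-F_i^t-o(b)$, that is, $F_j^t\le F_i^t+o(b)$. Exchanging the firms gives
$$D_1^t-D_2^t=\Theta_2^t-\Theta_1^t+o(b).\tag{21}$$

Suppose $\Theta_2^t-\Theta_1^t$ exceeds a large constant times $b$. Then (21) gives $\lambda_1^t\ge\eta_1b$, so $\theta_1^t\ge1-2t^{-3}$. In such a round, $\Theta_2-\Theta_1$ grows by at most $2t^{-3}$. By symmetry,
$$|\Theta_1^t-\Theta_2^t|=O(b),\qquad|D_1^t-D_2^t|=O(b).\tag{22}$$

**Step 4: the firms are in $H$ at the same time.** We claim that
$$\sum_{t_*\le t<T}\min_i\theta_i^t\ge\Lambda/C.\tag{23}$$
For identical firms this is immediate.

Otherwise, by Step 2, each $\lambda_i^t$ stays within $1$ of its running maximum. Clip this running maximum to $[\log\epsilon,0]$ and round it down to an integer. The times at which either rounded value changes divide $[t_*,T)$ into $O(\log(1/\epsilon))$ intervals. On each interval $I$, each $\theta_i$ is either $O(\epsilon)$ or constant up to a bounded factor. Hence
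$$\min_i\sum_{t\in I}\theta_i^t\le C\sum_{t\in I}\big(\min_i\theta_i^t+\epsilon\big).$$
By (22), the two firms' sums over $I$ differ by $O(b)$. Summing over the intervals gives
$$\Lambda\le C\sum_t\min_i\theta_i^t+O(b\log(1/\epsilon)).$$
Since $\Lambda=b\log^2(1/\epsilon)$, this proves (23).

By (19) and (23), $D_1^T+D_2^T\ge\Lambda/C$. By (22), each $D_i^T$ is at least $\Lambda/C$, with a larger $C$. The bounds in Steps 1 and 2 also give $\sup U_i^T\le\epsilon T+O(\Lambda)$. Therefore
$$\epsilon T+\Lambda/C\le M_i^T\le\epsilon T+O(\Lambda).\tag{24}$$

### E.3 Starting the next cycle

Set $T_{k+1}=T$ and $\kappa_{k+1}=\epsilon T\asymp\kappa_k/\epsilon$. The definition of $\beta_k$ gives
$$\beta_k(p)=O(\epsilon^{1/3})\,\beta_{k+1}(p),\qquad b\asymp\epsilon^{1/6}\beta_{k+1}(1).\tag{25}$$

We verify (11) for $k+1$. The mass of $\nu_i^T$ has four sources.

1. Play before $T_k$ is bounded by (11).
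2. Awake play during the descent is bounded by (15), and avoids $[0,p_*]$.
3. The reset places mass $O(\Lambda)$ on $H$ and mass $O(b/\epsilon)$ on $L\subseteq[0,2\epsilon]$.
4. Dormant play and the first $t^\circ$ rounds contribute $O(1)$.

By (25), each source satisfies the bounds (11) for $k+1$ with $O(\epsilon^{1/7})$ in place of $\epsilon^{1/8}$. So (11) holds for small $\epsilon$.

Suppose cycle $k+1$ is covered. We check that $(T,1,\beta_{k+1}(1),\kappa_{k+1})$ is a front. Condition (F0) follows as in Section E.1, and (F2) follows from (11). Condition (F1) follows from (24), because $\Lambda=o(\beta_{k+1}(1))$.

For (F3), only prices $p\le\frac12$ matter. If $p\le Kc$, then $U_i^T(p)\le\epsilon T+O(b)$. By (24), $G_i^T(p)\ge\Lambda/C$, while the required gap is $3r_T+O(\epsilon\beta_{k+1}(1))=o(b)$. If $Kc\le p\le\frac12$, the gap is at least $m/20$ by (17) and Step 1. This completes the induction on $k$.

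## F Proof of Theorem 1 (Parts II and III)

**Part II.** The relation $\kappa_{k+1}\asymp\kappa_k/\epsilon$ gives $T_1\asymp\epsilon^{-2}$ and $T_{k+1}\asymp T_k/\epsilon$. Put $P_t=c_n$ for $t_n\le t<t_{n+1}$. The formula for $P_t$ is (12).

For $k\ge1$, (13) gives $\gamma_n=O(\epsilon^{2/3})$. Lemma 1(a) then gives the concentration of prices. The stopping rule shows that the last value of $P_t$ is at most $2\epsilon$. The reset lasts $O(b/\epsilon)=O(\gamma T_{k+1})$ rounds, which is at most $\sqrt\epsilon\,T_{k+1}$. ∎

**Part III.** By (1), each increment of $M_i^t$ is within a constant factor of the expected profit in that round. A warm start adds only a bounded error. Hence $\Pi_i(t)\asymp M_i^t$ for $t\ge T_1$. Equations (12), (14) and (24), together with the monotonicity of $M_i^t$, give
$$M_i^t\asymp\sqrt{\kappa_k(\kappa_k+t-T_k)}.$$
This is the stated formula, and it gives the orders of the maximum and minimum.

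For $t\in[2T_k,T_{k+1}]$, write $t=T_k\epsilon^{-z}$. The formula becomes $\Pi_i(t)/t\asymp\epsilon^{(1+z)/2}$. Under the weights $1/t$, the variable $z$ is uniform on $[0,1]$, up to errors $O(1/\log(1/\epsilon))$. This proves the statement about horizons.

Finally, by (1) and (2), the regret is at most
$$r_t+O(1)+C\sum_{s<t}\mathbb E(v_i^s)^2.$$
The descent of cycle $k$ contributes $O(\sum_nc_n^2\tau_n)=O(\kappa_k\log(1/\epsilon))$ to the sum. Its reset, if it has begun by time $t$, contributes $O(\Lambda)=O(\epsilon t)$. The contributions of earlier cycles decrease geometrically. Since $\kappa_k\le\epsilon t$ and $r_t=O(\epsilon t)$, the regret is at most $O(\epsilon t\log(1/\epsilon))$. ∎
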